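# A Short Proof of Second-Moment Generalization Bounds for Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a smooth nonconvex loss, the gap between empirical and population gradients decides whether a model that is nearly stationary on the training data remains so on test data. Lei recently bounded this gap, uniformly over a ball, by the empirical second moment of the gradients at the model in question. That proof combines a vector Bernstein inequality, covering numbers, chaining and local Rademacher complexities. We give a proof of less than a page that uses none of these tools. It needs an elementary inequality for the exponential function, one application of Markov's inequality, and the scaling of volume. The resulting bound has explicit constants and replaces the trace of the second-moment matrix by its largest eigenvalue. The same elementary inequality gives a self-contained proof of the $\widetilde O(d/n)$ population-gradient bound for stochastic gradient descent (SGD).**

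***Index Terms*—Learning Theory, Uniform Convergence, Empirical Bernstein Inequality, Stochastic Gradient Descent**

## I. Introduction

On a nonconvex problem, an optimization algorithm can usually promise only a small gradient of the empirical risk $F_S$. The quantity of interest in learning is the gradient of the population risk $F$. Because the output depends on the sample, the two are commonly compared uniformly over a set of models [2]–[4].

The main theorem of Lei [1, Theorem 1] makes this comparison adapt to the model. With $n$ examples, $d$ parameters and gradients bounded by $G$, it gives
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|=\widetilde O\Big(\sqrt{\frac{dL_S(\mathbf w)}{n}}+\frac{Gd}{n}\Big)$$
throughout a ball, where $L_S(\mathbf w)$ is the mean squared norm of the sample gradients at $\mathbf w$. Its principal application [1, Theorem 7] improves the bound on squared population gradients of SGD from $\widetilde O(\sqrt{d/n})$ to $\widetilde O(d/n)$.

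The proof in [1] first obtains a bound in terms of the population second moment. Most of the effort then goes into replacing that moment by its empirical version, uniformly in $\mathbf w$. This suggests a question: can the empirical bound be reached directly, without empirical process theory?

We show that it can. Our contributions are the following.

- We prove the uniform convergence theorem from first principles. The model, the direction of the deviation and the Chernoff parameter are treated as one point of a convex body. A single average over this body controls all three, and the population second moment never appears.
- The argument gives a slightly stronger statement at no extra cost. Its constants are explicit, it requires no relation among the parameters, and it needs the gradient bound only at the model where it is applied.
- We derive the SGD bound without the two high-probability estimates that [1] imports from [4]. The estimate on the norm of the iterates becomes unnecessary, and we prove the one on optimization errors directly.

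Section II reviews earlier work and Section III fixes the setting. Sections IV and V state the results on uniform convergence and on SGD. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

We review two lines of work: the uniform convergence of gradients, and the concentration arguments from which we borrow.

Uniform bounds for gradients have been derived from covering numbers [2], vector-valued Rademacher complexities [3] and Rademacher chaos [4]. Localized versions appear in [5] for convex losses and in [6] for more general ones. The bound with the empirical second moment is due to Lei [1], and Shou and Lei [7] extended it to low-rank adaptation. We know of no shorter written proof than the one in [1]. Bounds of the same form can also be deduced from general empirical Bernstein inequalities [8]–[10], and we compare with these routes in Remark 2.

Each ingredient of our proof is known. The inequality $\log(1+x)\ge x-x^2$ underlies the second-order regret bounds of Cesa-Bianchi, Mansour and Stoltz [11]. Inequalities of this type were used in [10], [12] to put observed squares in place of variances. Averaging an exponential statistic over its parameter is the method of mixtures [13]. Comparing such an average with a maximum, by shrinking a convex set toward a point, is the argument of Blum and Kalai for universal portfolios [14].

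The closest uses of these ideas are as follows. Orabona and Jun [15] derived empirical Bernstein bounds for a scalar mean from universal portfolios, and Jang et al. [16] gave a PAC-Bayes version. Averaging over directions was used for vector means in [17], [18], and with uniform distributions on ellipsoids in [19]. Exponential supermartingales are also an established tool for SGD [20]. Our contribution is to take one mixture jointly over models and unnormalized directions, and to observe that nothing more is needed for the theorem of [1].

## III. Problem Formulation

Let $S=\{z_1,\dots,z_n\}$ consist of independent draws from a distribution on $\mathcal Z$. Let $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be a measurable loss, and put
$$F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)],\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i),$$
where $F$ is assumed finite. We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The symbol $\widetilde O$ also hides logarithmic factors, including those in the confidence level.

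We use two empirical second moments:
$$L_S(\mathbf w)=\frac1n\sum_{i=1}^n\|\nabla f(\mathbf w;z_i)\|^2,\qquad V_S(\mathbf w)=\max_{\|\mathbf v\|=1}\frac1n\sum_{i=1}^n\langle\mathbf v,\nabla f(\mathbf w;z_i)\rangle^2 .$$
They are the trace and the largest eigenvalue of the same positive semidefinite matrix, so $V_S\le L_S\le dV_S$.

SGD starts at $\mathbf w_1=0$ and uses deterministic step sizes $\eta_t>0$:
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{i_t}),\qquad t=1,\dots,T. \tag{1}$$
The indices $i_t$ are uniform on $\{1,\dots,n\}$, and are independent of each other and of $S$. The assumptions below are those of [1].

**Assumption 1** (Smoothness)**.** For every $z$, the map $\mathbf w\mapsto\nabla f(\mathbf w;z)$ is $L$-Lipschitz.

This implies
$$\big|f(\mathbf w+\mathbf v;z)-f(\mathbf w;z)-\langle\mathbf v,\nabla f(\mathbf w;z)\rangle\big|\le \tfrac L2\|\mathbf v\|^2 . \tag{2}$$
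Taking expectations in Eq. (2) shows that $\nabla F(\mathbf w)=\mathbb E_z[\nabla f(\mathbf w;z)]$. The next two assumptions are used only for SGD.

**Assumption 2** (Variance)**.** For all $t\le T$, we have $\mathbb E_{i_t}\|\nabla f(\mathbf w_t;z_{i_t})-\nabla F_S(\mathbf w_t)\|^2\le\sigma^2$.

**Assumption 3** (Scaled gradients)**.** There is $G_0>0$ with $\sqrt{\eta_t}\,\|\nabla f(\mathbf w_t;z)\|\le G_0$ for all $t\le T$ and all $z$.

## IV. Uniform Convergence of Gradients

The following theorem is our main result. Its proof is in Section VI-A.

**Theorem 1.** *Let Assumption 1 hold. Fix $R,G>0$ and $\delta\in(0,1)$, and put*
$$\kappa=1+\frac{LR}{G},\qquad \Lambda=\log\frac1\delta+3d+2d\log\Big(1+\frac{n\kappa}{d}\Big).$$
*With probability at least $1-\delta$, every $\mathbf w\in B_R$ with $\sup_z\|\nabla f(\mathbf w;z)\|\le G$ satisfies*
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|\le2\sqrt{\frac{V_S(\mathbf w)\Lambda}{n}}+\frac{2G\Lambda}{n}. \tag{3}$$

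Theorem 1 of [1] takes $G$ to bound the gradients on all of $B_R$. It is stated under the conventions $\log\log n\lesssim d\log(LR/G)$ and $L\lesssim Gd\lesssim Gn$, the first of which presupposes $LR\ge G$. It is therefore contained in the next corollary. As usual, $\log(Rn)$ is read as $\log\max\{Rn,2\}$, so that the bound is positive.

**Corollary 2** (Theorem 1 of [1])**.** *Let Assumption 1 hold, and let $\|\nabla f(\mathbf w;z)\|\le G$ on $B_R\times\mathcal Z$. Suppose $LR\ge G$ and $L\lesssim Gd$. With probability at least $1-\delta$, every $\mathbf w\in B_R$ satisfies*
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|\lesssim\frac{G\big(\log(1/\delta)+d\log(Rn)\big)}{n}+\Big(\frac{L_S(\mathbf w)\big(\log(1/\delta)+d\log(Rn)\big)}{n}\Big)^{\frac12}.$$

**Remark 1** (Explanation)**.** Eq. (3) improves on Corollary 2 in two ways. First, $V_S$ is smaller than $L_S$ by a factor of $d$ when the sample gradients are isotropic. Second, the gradients may exceed $G$ elsewhere in the ball, which shortens the analysis of SGD. If no gradient bound is assumed, one may take $G=LR+\sup_z\|\nabla f(0;z)\|$, as in [1, Theorem 2]. Then $\kappa\le2$, so the radius drops out of the logarithm.

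**Remark 2** (Comparison)**.** The proof in [1] applies a Hilbert-space Bernstein inequality on a net of $B_R$. To pass to $L_S$, it covers a localized class of squared gradient norms and evaluates Dudley's entropy integral. It then solves a sub-root fixed-point equation and invokes a local Rademacher complexity theorem.

One can shorten this by citing an empirical Bernstein inequality, but the work then moves into the cited result.

- The uniform bound of Maurer and Pontil [8, Theorem 6] applies to the functions $z\mapsto\langle\mathbf v,\nabla f(\mathbf w;z)\rangle$ after rescaling and a covering estimate. It rests on Bennett's inequality, concentration of self-bounding functions and a double-sample argument.
- The vector bound of [9] rests on a delicate supermartingale construction, and a net over models would still be needed.
- The PAC-Bayes bound of [10] starts from essentially the same scalar inequality as ours. It then uses a change of measure and a grid of Chernoff parameters, and one would still have to pass from posteriors to individual models.

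The proof below invokes no concentration theorem and uses no net, union bound or symmetrization.

## V. Generalization Analysis

We now apply Theorem 1 to SGD. Let $H=\sum_{t=1}^T\eta_t$, and let $\eta_{\min}$ and $\eta_{\max}$ be the smallest and largest of $\eta_1,\dots,\eta_T$. The performance measure is
$$\mathcal E_T=\frac1H\sum_{t=1}^T\eta_t\|\nabla F(\mathbf w_t)\|^2 .$$
The next theorem allows arbitrary step sizes. Its proof is in Section VI-B.

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold, and let $\delta\in(0,1)$. Put*
$$\Lambda_T=\log\frac2\delta+3d+2d\log\Big(1+\frac{n(1+LH)}{d}\Big),$$
$$A_T=4F_S(0)+2L(\sigma^2+LG_0^2)\sum_{t=1}^T\eta_t^2+4(4+L\eta_{\max})G_0^2\log\frac2\delta .$$
*With probability at least $1-\delta$, the iterates of Eq. (1) satisfy*
$$\mathcal E_T\le\frac{12\sigma^2\Lambda_T}{n}+\frac{9A_T}{H}+\frac{18G_0^2\Lambda_T^2}{\eta_{\min}n^2}. \tag{4}$$
*In particular, if $\eta_t\asymp c/\sqrt t$ for some $c>0$, then*
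$$\mathcal E_T=\widetilde O\Big(\frac{d\sigma^2}{n}+\frac{F_S(0)+Lc^2\sigma^2+(1+L^2c^2)G_0^2}{c\sqrt T}+\frac{G_0^2\sqrt T\,d^2}{c\,n^2}\Big). \tag{5}$$

**Remark 3** (Comparison)**.** Under the same assumptions, [1, Theorem 7] states
$$\mathcal E_T=\widetilde O\Big(\frac{d\sigma^2}{n}+L(\sigma^2+G_0^2)\Big(\frac1{\sqrt T}+\frac{L^2\sqrt T\,d^2}{n^2}\Big)\Big), \tag{6}$$
with the dependence on the initial loss and on $c$ suppressed. Eq. (5) has the same dependence on $n$, $d$ and $T$, and gives $\widetilde O(d/n)$ at $T\asymp n^2/d^2$.

The displayed powers of $L$ are also recovered. Normalize $L\ge1$, use the customary scale $c\asymp1/L$ (cf. [21, Theorem 1]), and let $F_S(0)\lesssim\sigma^2+G_0^2$. Then Eq. (5) gives Eq. (6), with $LG_0^2$ in place of $L^3(\sigma^2+G_0^2)$ in the last term. Eq. (4) is linear in $\log(1/\delta)$ in its first two terms and quadratic in the third, where [1, Eq. (32)] has a cube.

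**Remark 4** (Suppressed constants)**.** Some convention on $F_S(0)$ and $Lc$ is needed for Eq. (6) itself, so making them explicit loses nothing. Let $\mathcal Z$ be a single point, so that $F=F_S$ and $\sigma=0$. Take $d=1$, $\eta_t=t^{-1/2}$ and $n=T^2$.

For the initial loss, take $f(w)=(1+(w-H-1)^2)^{1/2}$, for which $L=G_0=1$. All iterates lie in $[0,H]$, so $\mathcal E_T\ge1/2$. The expression in Eq. (6) tends to zero as $T\to\infty$.

For the step size, fix a smooth $\psi$ supported in $[-1,1]$ with $|\psi|\le1$, $\psi(0)=0$ and $\psi'(0)=1$. Put $r=T^{-1/4}/2$, $p_t=\sum_{s<t}s^{-1/4}$ and
$$f(w)=1-r\sum_{t=1}^Tt^{1/4}\,\psi\Big(\frac{w-p_t}{r}\Big).$$
The bumps do not overlap, so $f\ge1/2$, $f(0)=1$, $L\asymp\sqrt T$ and $f'(p_t)=-t^{1/4}$. Hence $w_t=p_t$, $G_0=1$ and $\mathcal E_T=T/H\asymp\sqrt T$. This matches Eq. (5), whereas the expression in Eq. (6) is $\widetilde O(1)$.

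## VI. Proofs

Both theorems rest on one elementary fact (cf. [10]–[12]).

**Lemma 4.** *If a random variable $X$ satisfies $|X|\le1/2$, then $\mathbb E\exp(X-X^2-\mathbb EX)\le1$.*

*Proof.* The function $\log(1+x)-x+x^2$ vanishes at $0$. Its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$. Hence $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and so $\mathbb Ee^{X-X^2}\le1+\mathbb EX\le e^{\mathbb EX}$. □

### A. Proof of Theorem 1

Let $h(\mathbf w;z)$ be the Euclidean projection of $\nabla f(\mathbf w;z)$ onto $B_G$. Then $\|h\|\le G$, and $h$ is $L$-Lipschitz in $\mathbf w$ because the projection is nonexpansive. At every model covered by the theorem we have $h=\nabla f$.

Consider the convex body $K=B_R\times B_{1/(2G)}\subset\mathbb R^{2d}$ with its uniform probability measure $\pi$. For $\theta=(\mathbf w,\mathbf u)\in K$ define
$$X_\theta(z)=\langle\mathbf u,h(\mathbf w;z)\rangle\in\big[-\tfrac12,\tfrac12\big],\qquad \Phi(\theta)=\sum_{i=1}^n\Big(X_\theta(z_i)-X_\theta(z_i)^2-\mathbb E_zX_\theta(z)\Big).$$

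**Step 1: Bound the average.** Lemma 4 and independence give $\mathbb E_Se^{\Phi(\theta)}\le1$ for each $\theta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int_Ke^{\Phi}\,\mathrm d\pi\le\frac1\delta. \tag{7}$$
Fix a sample satisfying Eq. (7). The rest of the proof is deterministic.

**Step 2: Pass from the average to every point.** Fix $\theta=(\mathbf w,\mathbf u)\in K$ and let $\epsilon=d/(d+n\kappa)$. The set $K_\theta=(1-\epsilon)\theta+\epsilon K$ lies in $K$ by convexity, and $\pi(K_\theta)=\epsilon^{2d}$. Any $\theta'=(\mathbf w',\mathbf u')\in K_\theta$ has $\|\mathbf w'-\mathbf w\|\le2\epsilon R$ and $\|\mathbf u'-\mathbf u\|\le\epsilon/G$. Therefore, for all $z$,
$$|X_{\theta'}(z)-X_\theta(z)|\le G\|\mathbf u'-\mathbf u\|+\frac{L}{2G}\|\mathbf w'-\mathbf w\|\le\epsilon\kappa .$$
Since $x-x^2$ is $2$-Lipschitz on $[-\frac12,\frac12]$, we get $\Phi(\theta')\ge\Phi(\theta)-3n\epsilon\kappa\ge\Phi(\theta)-3d$. Restricting the integral in Eq. (7) to $K_\theta$ gives $\epsilon^{2d}e^{\Phi(\theta)-3d}\le1/\delta$. Thus
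$$\Phi(\theta)\le\Lambda\qquad\text{for all }\theta\in K. \tag{8}$$

**Step 3: Choose $\mathbf u$.** Let $\mathbf w$ be as in the theorem, and put $D=\nabla F_S(\mathbf w)-\nabla F(\mathbf w)$. We may assume $D\ne0$. For $0<\lambda\le1/(2G)$, take $\mathbf u=\lambda D/\|D\|$. Then $\Phi(\mathbf w,\mathbf u)\ge n\lambda\|D\|-n\lambda^2V_S(\mathbf w)$, so Eq. (8) gives
$$\|D\|\le\lambda V_S(\mathbf w)+\frac{\Lambda}{n\lambda}.$$
Since Eq. (8) holds on all of $K$, we are free to let $\lambda$ depend on the sample. The choice $1/\lambda=2G+\sqrt{nV_S(\mathbf w)/\Lambda}$ yields Eq. (3). □

*Proof of Corollary 2.* The hypotheses give $\kappa\le2LR/G\lesssim Rd$. Hence $n\kappa/d\lesssim Rn$ and $\Lambda\lesssim\log(1/\delta)+d\log(Rn)$. Now use $V_S\le L_S$ in Eq. (3). □

### B. Proof of Theorem 3

Write $\mathbf g_t=\nabla f(\mathbf w_t;z_{i_t})$, $\mathbf m_t=\nabla F_S(\mathbf w_t)$ and $a_t=\eta_t\|\mathbf m_t\|^2$. Let $\mathbb E_t$ denote expectation over $i_t$, given $S$ and the earlier indices, so that $\mathbb E_t\mathbf g_t=\mathbf m_t$. Assumptions 2 and 3 give
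$$\mathbb E_t\|\mathbf g_t\|^2=L_S(\mathbf w_t)\le\sigma^2+\|\mathbf m_t\|^2,\qquad\eta_t\|\mathbf g_t\|^2\le G_0^2,\qquad a_t\le G_0^2. \tag{9}$$

**Optimization error.** Put
$$Y_t=\tfrac L2\eta_t^2\|\mathbf g_t\|^2-\eta_t\langle\mathbf g_t,\mathbf m_t\rangle,\qquad M=(4+L\eta_{\max})G_0^2 .$$
Eq. (2) gives $F_S(\mathbf w_{t+1})-F_S(\mathbf w_t)\le Y_t$. Since $F_S\ge0$, it follows that $\sum_{t=1}^TY_t\ge-F_S(0)$.

By Eq. (9), we have $|Y_t|\le\frac12L\eta_tG_0^2+G_0\sqrt{a_t}\le M/2$. Squaring the first of these inequalities and using $M\ge4G_0^2$ gives
$$\frac{Y_t^2}{M}\le\frac{a_t}{2}+\frac{L^2\eta_t^2G_0^2}{8}. \tag{10}$$
Eq. (9) and $2L\eta_t\le1+L^2\eta_t^2$ also give
$$-\mathbb E_tY_t\ge a_t-\frac{L\eta_ta_t}{2}-\frac{L\eta_t^2\sigma^2}{2}\ge\frac{3a_t}{4}-\frac{L^2\eta_t^2G_0^2}{4}-\frac{L\eta_t^2\sigma^2}{2}. \tag{11}$$

Let $Q=\sum_{t=1}^T(Y_t-Y_t^2/M-\mathbb E_tY_t)$. Applying Lemma 4 conditionally to $Y_t/M$, for $t=T,\dots,1$ in turn, shows that $\mathbb Ee^{Q/M}\le1$. By Markov's inequality, $Q\le M\log(2/\delta)$ with probability at least $1-\delta/2$. On the other hand, Eqs. (10) and (11) give
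$$Q\ge-F_S(0)+\frac14\sum_{t=1}^Ta_t-\frac L2(\sigma^2+LG_0^2)\sum_{t=1}^T\eta_t^2 .$$
Hence, with probability at least $1-\delta/2$,
$$\sum_{t=1}^T\eta_t\|\mathbf m_t\|^2\le A_T. \tag{12}$$

**Generalization error.** Take the deterministic values $G=G_0/\sqrt{\eta_{\min}}$ and $R=GH$. Assumption 3 gives $\sup_z\|\nabla f(\mathbf w_t;z)\|\le G$ for all $t\le T$. Eq. (1) and the triangle inequality then give $\mathbf w_t\in B_R$. So Theorem 1, applied with $\delta/2$, covers every iterate, with $\kappa=1+LH$ and $\Lambda=\Lambda_T$.

Put $s=\Lambda_T/n$. With probability at least $1-\delta/2$, for all $t\le T$,
$$\begin{aligned}\|\nabla F(\mathbf w_t)\|^2&\le\Big(\|\mathbf m_t\|+2\sqrt{L_S(\mathbf w_t)s}+2Gs\Big)^2\\&\le3\|\mathbf m_t\|^2+12(\sigma^2+\|\mathbf m_t\|^2)s+12G^2s^2\\&\le9\|\mathbf m_t\|^2+12\sigma^2s+18G^2s^2 .\end{aligned}$$
The last step uses $2s\le1+s^2$ and $\|\mathbf m_t\|\le G$. With probability at least $1-\delta$, this bound and Eq. (12) both hold. Averaging with the weights $\eta_t/H$ then gives Eq. (4).

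Finally, let $\eta_t\asymp c/\sqrt t$. Then $H\asymp c\sqrt T$, $\eta_{\min}\asymp c/\sqrt T$, $\eta_{\max}\asymp c$, $\sum_{t=1}^T\eta_t^2\lesssim c^2\log(eT)$ and $\Lambda_T=\widetilde O(d)$. Substituting these into Eq. (4) gives Eq. (5). □

## VII. Conclusions

The second-moment uniform convergence theorem of [1] follows from one exponential average over models and directions. The same scalar inequality controls the optimization error of SGD, so the $\widetilde O(d/n)$ population-gradient bound has an elementary proof from start to finish.

Our argument pays for the dimension through the volume ratio $\epsilon^{2d}$. It therefore does not cover the separate dimension-free results of [1] for losses with a linear structure. Whether a Gaussian mixture gives an equally short proof of those results is a natural question.
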